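# Cooperative Cuts with Few Discounts: The Optimal Accuracy Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cooperative cut pays for its edges through a submodular function. If this function is one concave discount of a sum of edge weights, an ordinary minimum cut solves the $(s,t)$ problem. For a fixed number of such terms, approximation schemes are known. We determine how fast they can be, assuming the Strong Exponential Time Hypothesis (SETH). Fix any $k+1$ smooth, strictly increasing, efficiently computable discounts, at most one of them linear, and encode the weights in binary. A $(1+\epsilon)$-approximate cut can then be found in time $\epsilon^{-k/2}$ times a polynomial in the input length and $\log(1/\epsilon)$, and under SETH the exponent $k/2$ cannot be lowered. In particular, under SETH the optimal exponent for mean-risk cuts and for the product of two cut weights is $1/2$. Without any hypothesis, we construct graphs on $O(\log(1/\epsilon))$ nodes where a list of candidate cuts that serves all discounts needs nearly $\epsilon^{-k/2}$ members.

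## 1 Introduction

Let $G=(V,E)$ be an undirected graph with terminals $s,t$. A *cut* is given by a set $X$ with $s\in X\subseteq V\setminus\{t\}$ and consists of the edges $\delta X$ that leave $X$. Jegelka and Bilmes [13] replaced its usual weight $w(\delta X)=\sum_{e\in\delta X}w(e)$ by a submodular cost $f(\delta X)$, and called the resulting problem *cooperative cut*. They proved that polynomially many evaluations of $f$ cannot guarantee a factor much below $|V|^{1/3}$, and later raised this bound to $\Omega(\sqrt{|V|/\log|V|})$ [15].

One family of costs in their report escapes these bounds. A *discount* is a continuous, concave, nondecreasing function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$. The *discounted price function* $h(w(\cdot))$ is submodular, yet it is minimized by any minimum cut for $w$. Algorithm EA of [13] rests on this fact, with $h$ the square root. We ask how much of this tractability survives in a sum

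$$f(\delta X)=\sum_{i=0}^k h_i\big(w_i(\delta X)\big). \tag{1}$$

It is convenient to allow more general costs. An *aggregator* is a concave, nondecreasing function $\Phi:\mathbb R_+^{k+1}\to\mathbb R_+$ that is computable in the sense of Section 1.2. Both $k$ and $\Phi$ are fixed.

**Problem 1 ($\Phi$-cut).** *Given $G,s,t$ and nonnegative rational edge weights $w_0,\dots,w_k$ in binary, find a cut that minimizes $\Phi(w_0(\delta X),\dots,w_k(\delta X))$.*

We measure the difficulty of this problem by its *accuracy exponent* $\operatorname{acc}(\Phi)$. This is the infimum of all $\beta\ge0$ for which some algorithm finds a $(1+\epsilon)$-approximate cut in time $\epsilon^{-\beta}L^{O(1)}$, where $L$ is the length of the instance.

### 1.1 Contributions

Call a discount *smooth* if it is computable and, on $(0,\infty)$, infinitely differentiable with positive derivative. Linear terms in (1) can be merged into one, so the following theorem covers every sum of smooth discounts that does not collapse to a single term.

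**Theorem 1 (Accuracy exponent).** *Let $k\ge1$, and let $h_0,\dots,h_k$ be smooth discounts such that $h_1,\dots,h_k$ are not linear. For $\Phi(z)=\sum_i h_i(z_i)$ we have $\operatorname{acc}(\Phi)\le k/2$, with equality under SETH. The same holds for the geometric mean of $z_0,\dots,z_k$, and hence for minimizing a product of $k+1$ cut weights.*

**Table 1:** Bounds on the accuracy exponent.

| Cost | Lower bound (SETH) | Upper bound |
|---|---|---|
| one discount, $h(w_0)$ | – | $0$ (one min-cut) |
| mean-risk, $w_0+\sqrt{w_1}$ | $1/2$ | $1/2$ |
| product, $w_0\cdots w_k$ | $k/2$ | $k/2$ |
| $k+1$ smooth discounts, at most one linear | $k/2$ | $k/2$ |
| $d$-curved aggregator (Definition 1) | $d/2$ | $k/2$ |

The main contribution is the lower bound (Theorem 2). It shows that each direction in which a level set of the cost is curved contributes $1/2$ to the exponent. It is robust in three ways.

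- The weights $w_1,\dots,w_k$ are needed only on edges incident to $s$ or $t$.
- The nonterminal nodes may form an image grid with the 8-neighborhood (Corollary 1).
- A smaller exponent would speed up satisfiability even for branching programs of subexponential size.

The construction also gives an unconditional lower bound on lists of candidate cuts (Theorem 3). The algorithm in Section 3 produces a list whose size has the matching exponent.

### 1.2 Notation and assumptions

A function is *computable* if its value at a rational point can be found to relative error $2^{-j}$ in time polynomial in $j$ and the length of the point. Examples of smooth discounts are $z$, $\sqrt z$, $\log(1+z)$ and $1-e^{-z}$. We write $\mathbf w(C)=(w_0(C),\dots,w_k(C))$ and use $|\cdot|$ for the Euclidean norm. We assume that $1/\epsilon$ is a positive integer.

SETH [12] states that for every $\eta>0$ there is a $K$ such that $K$-SAT on $N$ variables cannot be solved in time $2^{(1-\eta)N}N^{O(1)}$. Our reduction is deterministic, so the randomized form of SETH gives the same bounds for randomized algorithms.

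A *branching program* is a directed acyclic graph with a start node and two sinks, *accept* and *reject*. Every node other than a sink tests a Boolean variable and has one outgoing arc for each value. A CNF formula converts into a branching program of linear size.

### 1.3 Motivation

Sums of discounts over groups of similar edges are the costs used for image segmentation in [14]. The cost $w_0+\sqrt{w_1}$ is the mean plus the standard deviation of a cut with independent random edge weights [15, 20]. The report [13] also ends by asking which property of a cost function governs the hardness of the cut problem. For sums of smooth discounts, and under SETH, our answer is the number of curved directions.

### 1.4 Other related work

Approximation schemes are known for mean-risk objectives [20], for products of two linear costs [9], and for broad classes of functions of few linear forms [10, 19]. The general schemes search a geometric grid and pay about $1/\epsilon$ for each of its dimensions.

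Exponents of the form $k/2$ occur in the approximation of convex bodies [4, 8], and in Vavasis's algorithm for quadratic programs with $k$ negative eigenvalues [23]. Our upper bound adapts this classical geometry. The list it produces is an approximate convex Pareto set in the sense of Diakonikolas and Yannakakis [7]. We know of no earlier lower bound that determines the exponent for any of the nonlinear cut problems in Theorem 1.

Pardalos and Vavasis [21] and Matsui [18] proved NP-hardness for low-rank nonconvex objectives over specially built polytopes. We borrow their use of rapidly decreasing positional weights. Here, however, the feasible set must consist of cuts, the cost is prescribed, and almost no precision may be wasted. Carstensen [5] showed that a parametric minimum cut can have exponentially many breakpoints. Theorem 3 adds control over how well the optimal cuts are separated.

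Representing a variable and its complement by two nodes comes from roof duality [11] and its higher-order versions [16]. Branching programs as a basis for fine-grained lower bounds were proposed by Abboud et al. [1].

### 1.5 Preliminaries about cut energies

For a nonterminal node $v$, let $\xi_v=\mathbf 1[v\in X]$. An *energy* is an expression

$$\mathcal E=c+\sum_v c_v\xi_v+\sum_{u\ne v}c_{uv}\,\xi_u(1-\xi_v)$$

with rational coefficients and all $c_{uv}\ge0$. Its *mass* $\|\mathcal E\|$ is the sum of the absolute values of its coefficients. The following fact is standard [22].

**Lemma 1.** *For rational $z\ge\|\mathcal E\|$, there are nonnegative weights $w$ on the complete graph with $w(\delta X)=z+\mathcal E$ for every cut. The edge $st$ has weight at least $z-\|\mathcal E\|$. If $\mathcal E$ is affine, only edges incident to $s$ or $t$ have positive weight.*

*Proof.* Substitute

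$$\xi_u(1-\xi_v)=\tfrac12\big(|\xi_u-\xi_v|+\xi_u+(1-\xi_v)-1\big),$$

and use $-\xi_v=(1-\xi_v)-1$ for the negative linear terms. The functions $|\xi_u-\xi_v|$, $\xi_v$ and $1-\xi_v$ indicate whether the edges $uv$, $vt$ and $sv$ are cut. The remaining constant is at least $z-\|\mathcal E\|$ and is placed on $st$. □

## 2 Hardness

We first isolate the property of the cost that the reduction uses.

**Definition 1.** Suppose $\Phi$ is infinitely differentiable near a rational point $z^*$ with positive coordinates, and $\partial_0\Phi(z^*)>0$. The equation

$$\Phi\big(z_0^*+\psi(\zeta),\,z_1^*+\zeta_1,\dots,z_k^*+\zeta_k\big)=\Phi(z^*) \tag{2}$$

defines an infinitely differentiable function $\psi$ near $0\in\mathbb R^k$ with $\psi(0)=0$. We call $\Phi$ *$d$-curved* if, for some such $z^*$, the Hessian $\nabla^2\psi(0)$ has at least $d$ positive eigenvalues.

**Theorem 2 (Lower bound for curved costs).** *Fix a $d$-curved aggregator $\Phi$ with $d\ge1$, and fix $\eta>0$. From a branching program with $N$ variables and $S$ nodes, one can compute in polynomial time an instance of $\Phi$-cut and an $\epsilon$ with*

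$$1/\epsilon\le 2^{(2/d+\eta)N}S^{O(1)},$$

*such that the following holds. If the program accepts some input, then an accepted input can be read off from every $(1+\epsilon)$-approximate cut. The weights $w_1,\dots,w_k$ vanish on all edges not incident to $s$ or $t$.*

*Consequently, $\operatorname{acc}(\Phi)\ge d/2$ under SETH.*

The proof has three ingredients. First, we place exponentially many cuts on a paraboloid and all other cuts strictly above it. Second, we bend the paraboloid so that it follows a level set of $\Phi$. Third, we slightly lift the cuts that encode rejected inputs.

### 2.1 Cuts on a paraboloid

Fix positive integers $b,d,r$, and put $D=2^b$ and $B=4D$. We encode $d$ numbers in base $B$, each with $r$ digits from $\{0,\dots,D-1\}$. Every digit is written twice in unary.

For each index $\alpha=(c,i,j)$ with $1\le c\le d$, $1\le i\le r$ and $1\le j\le D-1$, create two *digit nodes* $u_\alpha,v_\alpha$. Set

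$$x_\alpha=\xi_{u_\alpha},\qquad y_\alpha=1-\xi_{v_\alpha},\qquad \gamma_\alpha=B^{-i}.$$

For each $c$,

$$\sum_{i,j}\gamma_{cij}\le\frac{D-1}{B-1}\le\frac14. \tag{3}$$

With $\bar x_{ci}=\sum_jx_{cij}$ and $\bar y_{ci}=\sum_jy_{cij}$, define

$$a_c=\frac12\sum_iB^{-i}(\bar x_{ci}+\bar y_{ci}),$$

$$q=\sum_c\Big[\sum_{i\ne l}B^{-i-l}\,\bar x_{ci}\bar y_{cl}+\frac12\sum_{i,j}B^{-2i}(2j-1)(x_{cij}+y_{cij})\Big].$$

Each product $x_\alpha y_{\alpha'}$ has the form $\xi_u(1-\xi_v)$, so $q$ is an energy. By (3), we have $a_c\in[0,\frac14]$, $\|a_c\|\le1$ and $\|q\|\le d$.

Call the digit $(c,i)$ *clean* if the strings $(x_{cij})_j$ and $(y_{cij})_j$ are equal and sorted, with ones before zeros. A cut is clean if all its digits are clean. We track the height above the paraboloid and the disagreement between the two copies:

$$\Gamma=q-|a|^2,\qquad \Lambda=\sum_\alpha\gamma_\alpha|x_\alpha-y_\alpha|.$$

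**Lemma 2.** *A clean cut has $\Gamma=\Lambda=0$. Every other cut satisfies*

$$\Gamma\ge B^{-2r}/10\qquad\text{and}\qquad\Lambda^2\le10d^2D^2\,\Gamma.$$

*Proof.* Fix $c$ and omit it from the indices. Put $\Delta_i=B^{-i}(\bar x_i-\bar y_i)$ and

$$\sigma_i=\sum_j(2j-1)(x_{ij}+y_{ij})-\bar x_i^2-\bar y_i^2.$$

The first $m$ odd numbers sum to $m^2$. Hence $\sigma_i$ is a nonnegative integer, and it vanishes exactly when both strings are sorted. The contribution of $c$ to $q$ is

$$\Big(\sum_iB^{-i}\bar x_i\Big)\Big(\sum_iB^{-i}\bar y_i\Big)+\frac12\sum_i\Delta_i^2+\frac12\sum_iB^{-2i}\sigma_i.$$

The product in front equals $a_c^2-\frac14(\sum_i\Delta_i)^2$. The contribution of $c$ to $\Gamma$ is therefore

$$\frac12\sum_iB^{-2i}\sigma_i+\frac14\Big[2\sum_i\Delta_i^2-\Big(\sum_i\Delta_i\Big)^2\Big]. \tag{4}$$

If $l$ is the first index with $\Delta_l\ne0$, then $|\Delta_l|\ge B^{-l}$, while $\sum_{i>l}|\Delta_i|\le B^{-l}/4$. So the second term of (4) is at least

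$$\tfrac14\big(2-\tfrac{25}{16}\big)\Delta_l^2\ge B^{-2l}/10.$$

Both terms of (4) are thus always nonnegative, and both vanish on clean cuts.

Now take a cut that is not clean. Let $m$ be the least position at which some digit $(c,m)$ is not clean. For this $c$, either $\sigma_m\ge1$, or $m$ is the first index with $\Delta_m\ne0$. In both cases $\Gamma\ge B^{-2m}/10$. Finally,

$$\Lambda\le d(D-1)\sum_{i\ge m}B^{-i}\le dDB^{-m}.\qquad\square$$

### 2.2 An unconditional bound for candidate lists

Algorithm MBI of [13] starts from a short list of cuts computed from modular weights. Lemma 2 already shows how long a list must be if it is to be accurate for all discounts. Linear discounts suffice to force this length.

**Theorem 3 (Lower bound for lists).** *Fix $k\ge1$ and $\eta>0$. For every sufficiently small $\epsilon$ there is a graph with $O(\log(1/\epsilon))$ nodes, and weights $w_0,\dots,w_k$ of $O(\log(1/\epsilon))$ bits per edge, with the following property. Any list that contains a $(1+\epsilon)$-approximate cut for every nonnegative combination of $w_0,\dots,w_k$ has at least $\epsilon^{-k/2+\eta}$ members.*

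*Proof.* Take $d=k$, and let $r$ be the largest integer with $20k\epsilon B^{2r}<1$. By Lemma 1 there are weights with $w_0(\delta X)=k+q$ and $w_c(\delta X)=1-a_c$ for $1\le c\le k$.

Let $a^*$ be the vector of a clean cut. Every cut satisfies

$$w_0(\delta X)+2\sum_ca_c^*\,w_c(\delta X)=\Big(k+2\sum_ca_c^*-|a^*|^2\Big)+|a-a^*|^2+\Gamma.$$

The chosen clean cut attains the value in parentheses, which is at most $2k$. Distinct clean cuts have vectors at distance at least $B^{-r}$. With Lemma 2, every other cut thus costs at least $B^{-2r}/10>2k\epsilon$ more.

The list must therefore contain all clean cuts. Their number is

$$D^{kr}=(B^{2r})^{kb/(2b+4)}=\Omega\big(\epsilon^{-kb/(2b+4)}\big).$$

A sufficiently large constant $b$ gives the claim. □

### 2.3 Bending the paraboloid

From now on, energies may involve private *auxiliary nodes*. We write $\min\mathcal E$ for the minimum over the sides of these nodes, with the digit nodes held fixed.

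We need to add an arbitrary small polynomial in $a$ to the energy. In general this cannot be done exactly, since the polynomial need not be submodular. The next lemma makes an error that is *quadratic* in $\Lambda$, which the height $\Gamma$ can absorb. An error linear in $\Lambda$ would be too large.

**Lemma 3.** *Fix $b,d$ and $P$. Let $R(a)$ be a rational polynomial whose monomials have degrees between $2$ and $P$, and whose coefficients have absolute sum $\rho$. One can construct in polynomial time an energy $\mathcal R$ with $\|\mathcal R\|\le(P+1)^2\rho$ such that, for all $x,y$,*

$$|\min\mathcal R-R(a)|\le P^3\rho\,\Lambda^2.$$

*Proof.* It suffices to treat $\pm a_{c_1}\cdots a_{c_p}$ and to take nonnegative combinations. Put $m_\alpha=(x_\alpha+y_\alpha)/2$. Then

$$a_{c_1}\cdots a_{c_p}=\sum\gamma_{\alpha_1}\cdots\gamma_{\alpha_p}\;m_{\alpha_1}\cdots m_{\alpha_p}, \tag{5}$$

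where $\alpha_l$ ranges over the indices with first entry $c_l$. There are polynomially many terms, and by (3) their coefficients sum to at most one.

For the positive sign, use

$$m_{\alpha_1}\cdots m_{\alpha_p}=1-\sum_{l=1}^p(1-m_{\alpha_l})\prod_{l'<l}m_{\alpha_{l'}}.$$

For either sign, each term of (5) now consists of a constant and at most $p$ *negated* products, whose factors have the form $m_\alpha$ or $1-m_\alpha$.

Consider one such product. Its $l$-th factor equals $\frac12\big(\xi_{u^l}+(1-\xi_{v^l})\big)$, where $(u^l,v^l)$ is $(u_{\alpha_l},v_{\alpha_l})$ or $(v_{\alpha_l},u_{\alpha_l})$. The two summands differ exactly when $x_{\alpha_l}\ne y_{\alpha_l}$. In that case call position $l$ *split*. Replace the product by

$$\frac12\Big(\prod_l\xi_{u^l}+\prod_l(1-\xi_{v^l})\Big). \tag{6}$$

This changes nothing if at most one position is split. Otherwise it changes the value by at most one.

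The negative of (6) is the minimum of an energy of mass at most $p+2$, by the standard identities [3]

$$-\prod_l\xi_{u^l}=\min_{\xi_o}\Big[-\xi_o+\sum_l\xi_o(1-\xi_{u^l})\Big],$$

$$-\prod_l(1-\xi_{v^l})=\min_{\xi_{o'}}\Big[-(1-\xi_{o'})+\sum_l\xi_{v^l}(1-\xi_{o'})\Big].$$

These hold also when nodes are repeated.

Before multiplication by its coefficient, each term of (5) thus has mass at most $1+p(p+2)=(p+1)^2$. Its error is at most $p$, and is zero unless two positions are split. By (3), the terms with at least two split positions have total coefficient at most $\binom p2\Lambda^2$. This count includes terms in which one index occupies both positions. The total error is at most $p\binom p2\Lambda^2\le P^3\Lambda^2$. □

### 2.4 Testing the digits

**Lemma 4.** *From a branching program with $T$ arcs over the variables $x_\alpha$, one can construct in polynomial time an energy $\Pi$ of mass at most $6T+3$ such that always $\min\Pi\ge-T$. If $x=y$, then $\min\Pi=0$ when the program accepts $x$, and $\min\Pi\ge1$ when it rejects $x$.*

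*Proof.* Make each program node an auxiliary node, and begin with the energy $(1-\xi_{\rm start})+\xi_{\rm reject}$.

Consider an arc from $g$ to $g'$, where $g$ tests $x_\alpha$. Let $(u,v)=(u_\alpha,v_\alpha)$ if the arc belongs to the value $1$, and $(u,v)=(v_\alpha,u_\alpha)$ otherwise. With two new auxiliary nodes $o,o'$, add

$$(\xi_g+\xi_v)(1-\xi_o)+\xi_o(1-\xi_{o'})+\xi_{o'}\big((1-\xi_{g'})+(1-\xi_u)\big)-\xi_v.$$

This has mass $6$. Its minimum over $o,o'$ is

$$\max\{\xi_g,\xi_v\}\,(1-\xi_{g'}\xi_u)-\xi_v\ \ge\ -1. \tag{7}$$

Suppose $x=y$. If the arc agrees with $x$, then $(\xi_u,\xi_v)=(1,0)$, and (7) equals $\xi_g(1-\xi_{g'})$. Otherwise $(\xi_u,\xi_v)=(0,1)$, and (7) equals zero. All terms are now nonnegative.

If $x$ is accepted, put exactly those program nodes into $X$ that lie on its computation path. This gives value zero. If $x$ is rejected, then $\xi_{\rm start}=0$, or $\xi_{\rm reject}=1$, or some arc of the computation path leaves $X$. Each case costs at least one. □

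### 2.5 Proof of Theorem 2

**Constants.** Choose integers $b\ge1$ and $P\ge4$ with

$$\frac2d\Big(1+\frac2b\Big)\Big(1+\frac3{P-2}\Big)\le\frac2d+\eta, \tag{8}$$

and put $\rho_0=1/(20P^3d^2D^2)$.

Take $z^*$ and $\psi$ from Definition 1, and let $H=\nabla^2\psi(0)$. There is a real $k\times d$ matrix $M_0$ with $M_0^\top HM_0=2I$. Fix a rational matrix $M$ so close to $M_0$ that the coefficients of the quadratic form $\frac12a^\top M^\top HMa-|a|^2$ have absolute sum at most $\rho_0/2$. All constants in $O(\cdot)$ below depend only on these fixed choices.

**Encoding the input.** Let $r=\lceil N/(db)\rceil$. Identify the $N$ input variables with bits in the binary expansions of the $dr$ digits. Replace each test of the program by a chain of tests that reads $x_{ci1},x_{ci2},\dots$ up to the first zero. For a clean digit, this determines its value and hence the required bit. The new program has $T\le2DS$ arcs, and we may assume $T\ge1$. Let $\Pi$ be its energy from Lemma 4.

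Let $\kappa=B^{-2r}/(40T)$, let $\theta$ be the largest power of $1/2$ with $\theta^{P-2}\le\kappa$, and put

$$\epsilon=\theta^3\kappa.$$

Then $\theta^{P+1}\le\epsilon$. By adding a constant number of unused variables, we may assume that $\theta$ is smaller than any constant needed below.

**Following the level set.** Taylor's theorem gives, uniformly for $a\in[0,1]^d$,

$$\psi(\theta Ma)=\theta\,\ell(a)+\theta^2\big(|a|^2+R(a)\big)+O(\epsilon). \tag{9}$$

Here $\ell$ is linear with coefficients $O(1)$. The polynomial $R$ has monomials of degrees $2$ to $P$, and its coefficients have absolute sum at most $\rho_0/2+O(\theta)\le\rho_0$.

We may take $\ell$ and $R$ to be rational and computable in polynomial time. Indeed, finite differences with step $2^{-j}$, applied to values of $\Phi$ with error $O(2^{-(P+1)j})$, give the derivatives of $\Phi$ at $z^*$ up to order $P$ with error $O(2^{-j})$. By implicit differentiation of (2), the Taylor coefficients of $\psi$ are fixed polynomials in these derivatives and $1/\partial_0\Phi(z^*)$. Taking $2^{-j}=\theta^{P+1}$ preserves (9) and the coefficient bounds.

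Let $\mathcal R$ be the energy for $R$ from Lemma 3. Define the weights by

$$\begin{aligned}
w_0(\delta X)&=z_0^*+\theta\,\ell(a)+\theta^2\,(q+\mathcal R+\kappa\Pi),\\
w_i(\delta X)&=z_i^*+\theta\,(Ma)_i\qquad(1\le i\le k).
\end{aligned}$$

Each line is $z_i^*$ plus an energy of mass $O(\theta)$, so Lemma 1 applies. For $i\ge1$ the energy is affine, which gives the claimed support of $w_i$. The instance has polynomial length, and every cut has $\mathbf w(\delta X)=z^*+O(\theta)$.

**The gap.** By (9), the height of a cut above the level set of $\Phi$ is

$$\begin{aligned}
\operatorname{ht}(X)&:=w_0(\delta X)-z_0^*-\psi(\theta Ma)\\
&=\theta^2\big(\Gamma+\mathcal R-R(a)+\kappa\Pi\big)+O(\epsilon).
\end{aligned}$$

Minimize the expression in parentheses over the auxiliary nodes. Lemmas 2–4 give three cases.

1. If the cut is clean and its input is accepted, the minimum is $0$.
2. If the cut is clean and its input is rejected, the minimum is at least $\kappa$.
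3. If the cut is not clean, the minimum is at least
$$\Gamma-P^3\rho_0\Lambda^2-\kappa T\ \ge\ \frac\Gamma2-\kappa T\ \ge\ \frac{B^{-2r}}{40}\ \ge\ \kappa.$$

Let $\varphi=\partial_0\Phi(z^*)>0$. By (2) and the mean value theorem in coordinate $0$,

$$\Phi(\mathbf w(\delta X))=\Phi(z^*)+\big(\varphi+O(\theta)\big)\operatorname{ht}(X).$$

If some input is accepted, case 1 supplies a cut of cost $\Phi(z^*)+O(\epsilon)$. Every $(1+\epsilon)$-approximate cut then costs at most $\Phi(z^*)+O(\epsilon)$ as well.

On the other hand, $\theta^2\kappa=\epsilon/\theta$. So every cut in case 2 or 3 costs at least $\Phi(z^*)+\varphi\epsilon/(2\theta)$. For small $\theta$, such a cut is not $(1+\epsilon)$-approximate. The digits of any approximate cut therefore spell an accepted input.

**Precision.** We have $\theta\ge\frac12\kappa^{1/(P-2)}$ and $B^{2r}\le B^2\,2^{(2N/d)(1+2/b)}$. With (8),

$$1/\epsilon\le8\,\kappa^{-1-3/(P-2)}\le2^{(2/d+\eta)N}S^{O(1)}.$$

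Finally, suppose that some algorithm has exponent $\beta<d/2$. Choose $\eta$ so that $\beta':=\beta(2/d+\eta)<1$. Run the algorithm on the instance, and test whether the returned cut encodes an accepted input. This decides satisfiability of the program in time $2^{\beta'N}(N+S)^{O(1)}$. Applied to $K$-CNF formulas for all $K$, it refutes SETH. □

The last step also works for programs of size $2^{o(N)}$, and hence for formulas of that size. By [1], a deterministic algorithm with $\beta<d/2$ would thus prove that $\mathsf E^{\mathsf{NP}}$ has no Boolean formulas of size $2^{o(N)}$.

### 2.6 Worst case versus special case

The bound persists on the graphs used in image segmentation.

**Corollary 1.** *Theorem 2 remains true if $G-\{s,t\}$ must be a rectangular grid with both diagonals in every cell.*

*Proof.* Let the instance have $n$ nonterminal nodes. Odd–even transposition sort reverses a list of $n$ items in $n$ rounds. Draw their trajectories in a grid with $n$ rows and $n+1$ columns. They are node-disjoint paths that cover the grid. Any two are joined by a vertical edge just before their items are exchanged.

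Represent each original node by one path. Put the weights of each original edge on an edge between the corresponding paths or terminals. Give the path edges $w_0$-weight one, and set all remaining weights to zero.

Cuts that contain no path edge correspond to the original cuts and have the same weights. Any other cut contains $st$ and a path edge. By Lemma 1, its weight vector is at least $z^*+(1,0,\dots,0)-O(\theta)$. Since $\Phi$ is nondecreasing, continuous at positive points, and has $\partial_0\Phi(z^*)>0$, its cost exceeds $\Phi(z^*)$ by a positive constant. Such a cut cannot be $(1+\epsilon)$-approximate when an accepted input exists. □

Two other restrictions do change the picture. First, suppose that $h_0$ is linear and that $w_1,\dots,w_k$ are supported on the edges at $s$ alone. Then (1) is a submodular function of $X$, and the polymatroidal flow method of [13] applies. Theorem 2 shows that allowing the edges at both terminals already forces the full exponent. Second, for global minimum cuts in undirected graphs, a fixed number of weights gives only polynomially many parametric optima [2]. Theorem 3 therefore has no analogue there.

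## 3 Approximation Algorithm

We now match the lower bound. Following the idea of Dudley [8] and of Bronshtein and Ivanov [4], we project a grid of spacing about $\sqrt\epsilon$ onto a convex body. Our body is an image of the cut relaxation

$$\mathcal P=\big\{(\pi,x)\in[0,1]^V\times[0,1]^E:\ \pi_s=0,\ \pi_t=1,\ x_{uv}\ge|\pi_u-\pi_v|\ \text{ for all }uv\in E\big\}.$$

Write $w_i(x)=\sum_ew_i(e)x_e$. The *threshold cuts* of $\pi$ are given by $X_\tau=\{v:\pi_v\le\tau\}$ for $\tau\in[0,1)$. There are fewer than $|V|$ of them.

For uniformly random $\tau$, the edge $uv$ is cut with probability $|\pi_u-\pi_v|\le x_{uv}$. Concavity and monotonicity of $\Phi$ thus give

$$\min_\tau\Phi(\mathbf w(\delta X_\tau))\le\Phi\big(\mathbb E\,\mathbf w(\delta X_\tau)\big)\le\Phi(\mathbf w(x)). \tag{10}$$

**Algorithm 1: Candidate list by projection.** Put $g=\lceil\sqrt{(k+1)/\epsilon}\,\rceil$. For every scale vector $\lambda\in(\{0\}\cup\{2^j:-L\le j\le L\})^{k+1}$, do the following.

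1. Let $J=\{i:\lambda_i>0\}$. Let $\mathcal P_\lambda$ be the set of points of $\mathcal P$ with $w_i(x)=0$ for all $i\notin J$. Skip $\lambda$ if this set is empty.
2. Define $Z(x)=(w_i(x)/\lambda_i)_{i\in J}$.
3. For each $p\in\{0,1/g,2/g,\dots,2\}^J$ with at least one zero coordinate, minimize $|Z(x)-p|^2$ over $\mathcal P_\lambda$. Add the threshold cuts of a minimizer to the list. If $J=\emptyset$, use any point of $\mathcal P_\lambda$ instead.

**Theorem 4 (Upper bound).** *For fixed $k$, Algorithm 1 runs in time $\epsilon^{-k/2}(L+\log(1/\epsilon))^{O(1)}$ and lists at most $\epsilon^{-k/2}L^{O(1)}$ cuts. For every concave, nondecreasing $\Phi:\mathbb R_+^{k+1}\to\mathbb R_+$, the list contains a $(1+\epsilon/4)$-approximate cut.*

*Proof.* There are $(2L+2)^{k+1}$ scale vectors, and at most $(k+1)(2g+1)^k$ grid points for each. Every minimization is a rational convex quadratic program, which can be solved exactly in polynomial time [17]. This gives the bounds on time and size.

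Let $C^*$ be an optimal cut, with indicator vector $\chi_{C^*}$. Each nonzero $w_i(C^*)$ lies in $[2^{-L},2^L]$. Choose $\lambda$ so that $J=\{i:w_i(C^*)>0\}$ and $z:=Z(\chi_{C^*})\in[1,2]^J$. If $J=\emptyset$, then (10) finishes the proof.

Otherwise, let $\Psi(y)$ be the value of $\Phi$ at the point with coordinates $\lambda_iy_i$ on $J$ and zero elsewhere. Then $\Psi(z)$ is the optimal cost. Let $\nu$ be a supergradient of $\Psi$ at the interior point $z$. Monotonicity gives $\nu\ge0$. From $0\le\Psi(0)\le\Psi(z)-\nu\cdot z$ we get $\nu_i\le\Psi(z)$ for all $i$. If $\nu=0$, then $\Psi\le\Psi(z)$ everywhere, and again (10) suffices.

So assume $\nu\ne0$, and put

$$\mu=\min_{i:\nu_i>0}\frac{z_i}{\nu_i}\ \ge\ \frac1{\Psi(z)},\qquad p^*=z-\mu\nu.$$

The point $p^*$ lies in $[0,2]^J$ and has a zero coordinate. Rounding it down gives a grid point $p$ of step 3 with $|p-p^*|^2\le\epsilon$.

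Let $z'=Z(x)$ for the minimizer found at $p$. This is the projection of $p$ onto a convex set that contains $z$, so $(p-z')\cdot(z'-z)\ge0$. Hence

$$\begin{aligned}
\mu\,\nu\cdot(z'-z)&=(z-p^*)\cdot(z'-z)\\
&\le(p-p^*)\cdot(z'-z)-|z'-z|^2\\
&\le|p-p^*|^2/4\ \le\ \epsilon/4.
\end{aligned}$$

Therefore $\Psi(z')\le\Psi(z)+\epsilon/(4\mu)\le(1+\epsilon/4)\Psi(z)$. By (10), one of the listed threshold cuts costs no more. □

### 3.1 Proof of Theorem 1

For the upper bound, evaluate every listed cut to relative error $\epsilon/8$ and return the best. The approximation factor is at most $(1+\epsilon/4)(1+\epsilon/8)/(1-\epsilon/8)\le1+\epsilon$. Thus $\operatorname{acc}(\Phi)\le k/2$ for every aggregator.

For the lower bound, Theorem 2 reduces the task to showing that $\Phi$ is $k$-curved. For $i\ge1$, the discount $h_i$ is not linear, so there is a rational $z_i^*>0$ with $h_i''(z_i^*)<0$. Take $z_0^*=1$. Differentiating (2) twice at zero gives

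$$h_0'(1)\,\nabla^2\psi=\operatorname{diag}\big(-h_i''(z_i^*)\big)_{i=1}^k-h_0''(1)\,\nabla\psi\,\nabla\psi^\top.$$

Since $h_0'(1)>0$ and $h_0''(1)\le0$, the Hessian is positive definite.

The geometric mean is an aggregator with the same level sets in the positive orthant as $\sum_i\log z_i$, so the same computation applies to it. Passing between the geometric mean and the product changes $\epsilon$ by only a constant factor. □

## 4 Conclusion and open problems

One discounted price function can be minimized over $(s,t)$ cuts exactly. Under SETH, each further smooth nonlinear discount raises the accuracy exponent by exactly $1/2$, whatever its shape. Three questions remain.

- Is $\operatorname{acc}(\Phi)\le d/2$ for every infinitely differentiable aggregator whose level sets have at most $d$ curved directions? Theorem 4 gives only $k/2$.
- Which exponents occur for discounts that are not smooth? Discounts with a fixed number of linear pieces have exponent zero, because one can try every choice of pieces [6].
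- Corollary 1 uses crossing diagonals. Does the lower bound also hold on grids with the 4-neighborhood, when every node may be joined to both terminals?
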